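# Plant-Optimal Adversarial Tracking Control via Strongly Adaptive Online Learning with Variance Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a stable linear system with bounded inputs can track an adversarial target, when regret is measured on every time interval. Earlier guarantees depend on the system only through Lipschitz constants and the length of its memory. We determine the optimal regret of each individual time-invariant system, including the leading constant. Among controllers with $O(\sqrt T)$ regret on the horizon $[1:T]$, the optimal regret on intervals of length $n$, for $\log T\ll n\ll T$, is $(2+o(1))U\sigma_{\rm w}\sqrt{n\log(T/n)}$. Here $U$ bounds the input, and $\sigma_{\rm w}^2$ is the largest long-run variance of a gradient noise that no controller can exploit through the system. Our upper bound is non-asymptotic and also covers time-varying systems. For uniformly controllable systems with stability margin $\gamma$, it improves the leading dependence from $\gamma^{-3/2}$ to the optimal $\gamma^{-1}$, while respecting the input constraint.

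## 1 Introduction

Adversarial tracking is posed on a known linear system, or *plant*,
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \|u_t\|\le U .$$
Once the input $u_t$ is committed, an adversary picks the disturbance $w_t$ and a convex $L$-Lipschitz loss that encodes the current target. Since the target moves, a good controller should compete on each time interval with the best constant input for that interval.

Zhang, Cutkosky and Paschalidis [ZCP22a, Theorem 3] showed that this is possible when $\|A_t\|\le1-\gamma$ and $\|B_t\|\le\kappa$. With their parameter choices, the regret on intervals of length $n$ is
$$\tilde O\big(\kappa LU(\gamma^{-3/2}\sqrt n+\gamma^{-3})\big).$$
Later results on online learning with movement cost [ZJYY22] sharpen this to $O(\kappa LU\gamma^{-3/2}\sqrt{n\log T})$.

Both bounds replace the plant by a penalty on changing the input. This discards the fact that the controller knows the dynamics and can act on them. We ask for the best possible regret *for the plant at hand*. There are three difficulties.

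1. The best way to shape the input depends on the plant, so an optimal design cannot be confined to a fixed family of corrective laws.
2. Corrections need spare input range, while good inputs often lie on the boundary of the constraint.
3. The usual constructions for competing on all intervals lose constant or logarithmic factors.

### 1.1 Our contribution

Throughout, $n$ is the length of the interval and $\ell=\log(eT/n)$. Our solution has three parts.

1. We introduce an online linear optimization (OLO) game in which the player may buy *variance swaps*, subject to a joint constraint on its position and its purchase. We give a strongly adaptive algorithm for this game. (Section 2)
2. We reduce adversarial tracking to this game, with swap prices computed from the plant. The result, Theorem 2, strengthens [ZCP22a, Theorem 3] under the same assumptions. (Section 3)
3. We prove that the reduction is optimal for every time-invariant plant. (Section 4)

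Together, these assign two indices $\sigma_{\rm w}\le\sigma_{\rm s}$ to each time-invariant plant. For each $\varepsilon>0$, one controller achieves
$$(2+\varepsilon)\,U\sigma_{\rm w}\sqrt{n\ell}+C_\varepsilon U\sigma_{\rm s}\sqrt n+O(\ell)$$
on all intervals, where $C_\varepsilon$ depends only on $\varepsilon$. For no such plant can the factor $2\sigma_{\rm w}$ be lowered, and a term of order $U\sigma_{\rm s}\sqrt n$ is also unavoidable.

For time-varying plants we obtain $O(\kappa LU\gamma^{-3/2}\sqrt{n\ell})$ in general. Under uniform controllability we obtain $O(LU(\gamma^{-1}\sqrt{n\ell}+\gamma^{-3}\ell))$.

### 1.2 Background and notation

**Strong adaptivity with memory.** Strongly adaptive regret was introduced in [DGS15]. Bounding the effect of memory by a movement cost is the approach of [AHM15]. For gradient bound $G$, movement weight $\lambda$ and diameter $D$, the bound of [ZJYY22] is $O(D\sqrt{G(G+\lambda)n\log T})$, building on [KP11, DM19].

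Recently, [JEQZ26] obtained data-dependent interval bounds for time-varying movement costs, memory lengths and comparators. With fixed parameters, their worst case has the same order up to logarithms. Truncation of the memory is avoided in [KDK23], with a static regret bound that is tight in the worst case over a class of problems. None of these results identifies the regret of a given plant.

**Using the plant.** The closest work in this direction is by Xu [Xu26], who charges each change of reference the cost of steering onto the new one. That reduction covers general policy classes and is tight up to a system-dependent factor. It assumes unconstrained inputs and concerns the whole horizon. We treat the constant-input benchmark of [ZCP22a] (see also [HL25]) with saturation and on all intervals, and we find the dependence on the system exactly.

The steering in our Corollary 1 is in the spirit of [NM20, Xu26]. Plant-specific limits for tracking prescribed signals are classical [TCQ02].

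**Ideas we build on.** Chaining asymmetric combiners across time scales comes from [KP11, DM19, Cut20, ZCP22a, ZJYY22]. The square-root potential in our subroutine comes from [ABRT08].

Our lower bound uses minimax duality, as in [AABR09]. It also uses a tail argument of the kind known from comparator-adaptive learning [MS12, ZCP22b].

Regret was linked to option pricing in [DKM06]. In finance, transaction costs are known to inflate the variance at which options are hedged [BV92, Kus95], and the expression $G(G+2\lambda)$ in our Example 3 appears there. Our indices are analogues of that inflated variance for a general linear plant.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $[a:b]=\{a,\dots,b\}$. Constants $C_\varepsilon$ and $C_\delta$ depend only on their subscript and may change between occurrences.

## 2 Strongly adaptive OLO with variance swaps

We start with an online learning game that has no dynamics.

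### 2.1 Problem setting

Two prices $0<\alpha\le\beta\le1$ are given. In round $t$ the player has a position $\theta_t$ and picks positive semidefinite matrices $P_t,Q_t$. Write
$$\Sigma_t=P_t+Q_t,\qquad \rho_t=\operatorname{tr}P_t+\|Q_t\|.$$
The choice must be *feasible*:
$$\|\theta_t\|^2+2\rho_t\le1. \tag{1}$$
The player then sees $g_t$ with $\|g_t\|\le1$, picks $\theta_{t+1}$, and pays
$$c_t=\langle g_t,\theta_t\rangle+\tfrac12\big(\alpha^2\operatorname{tr}P_t+\beta^2\|Q_t\|-g_t^\top\Sigma_tg_t\big)+\|\theta_{t+1}-\theta_t+\Sigma_tg_t\|. \tag{2}$$

The middle term is a variance swap: a fixed price is exchanged for a quadratic payoff. The purchase includes a free displacement $-\Sigma_tg_t$, and all other movement is charged. Condition (1) says that a large purchase is allowed only far from the boundary.

The regret on an interval $\mathcal I$ is
$$\max_{\|v\|\le1}\sum_{t\in\mathcal I}\big(c_t-\langle g_t,v\rangle\big).$$
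We call $\mu_t=\|\theta_{t+1}-\theta_t\|+\rho_t$ the *activity* of the player. From (1) and (2),
$$\mu_t\le\tfrac52,\qquad |c_t-\langle g_t,\theta_t\rangle|\le\tfrac32\mu_t. \tag{3}$$

### 2.2 Subroutine on windows

The subroutine restarts every $W$ rounds. It buys the Hessian of its potential whenever there is room. When there is no room, the Hessian is already negligible.

> **Algorithm 1** (Subroutine with window length $W$).
> Let $r=\beta\sqrt W+W^{1/3}$, $\Phi(Z)=\sqrt{r^2+\|Z\|^2}$ and $Z_1=0$. In round $t$:
> 1. Set $\theta_t=\nabla\Phi(Z_t)$ and $P_t=0$. Set $Q_t=\nabla^2\Phi(Z_t)$ if $2\Phi(Z_t)\le r^2$, and $Q_t=0$ otherwise.
> 2. Set $Z_{t+1}=0$ if $W$ divides $t$, and $Z_{t+1}=Z_t-g_t$ otherwise.

**Lemma 1.** *Algorithm 1 is feasible. Its regret on any prefix of a window is at most $7r$. Its activity is at most $2/r$ in rounds not divisible by $W$.*

### 2.3 Combining two learners

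Next we mix a slow learner, marked $0$, with a fast learner, marked $1$. Two observations drive the design. First, the combiner needs only a rank-one swap, so it pays the lower price $\alpha$. Second, a proper mixture of two distinct points lies strictly inside the ball, which provides the room required by (1).

For $\omega\in(0,1]$, let $\psi(s)=\omega(\cosh s-1)$ and define $\bar s>0$ by $\psi(\bar s)=1$. The *link function* is
$$f(s)=\begin{cases}0,&s<0,\\ 2\psi(s)-\psi(s)^2,&0\le s\le\bar s,\\ 1,&s>\bar s.\end{cases}$$
Below, $C_0\ge1$ is an absolute constant fixed in the proof.

> **Algorithm 2** (Combiner with parameters $0<\eta\le1/C_0$ and $\omega$).
> Let $s_1=0$. In round $t$:
> 1. Let $z=f(s_t)$, $d=\theta^1_t-\theta^0_t$ and $\phi=\min\{\eta f'(s_t),\,z(1-z)/2\}$.
> 2. Set $\theta_t=(1-z)\theta_t^0+z\theta_t^1$, $\;P_t=(1-z)P_t^0+zP_t^1+\phi dd^\top$ and $Q_t=(1-z)Q^0_t+zQ^1_t$.
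> 3. Pass $g_t$ to both learners. Compute the fee $b_t=2\alpha^2\eta+C_0\eta(\eta+\mu_t^0+\mu_t^1)$.
> 4. Let $s_{t+1}$ be the projection of $s_t+\eta(c_t^0-c_t^1-b_t)$ onto $[0,\bar s]$.

**Lemma 2.** *If both learners are feasible, so is Algorithm 2. Its activity is at most $\max\{\mu_t^0,\mu_t^1\}+O(\eta)$. On every interval $\mathcal I$,*
$$\sum_{t\in\mathcal I}(c_t-c^0_t)\le\frac4\eta+2\omega\sum_{t\in\mathcal I}b_t,\qquad 
\sum_{t\in\mathcal I}(c_t-c^1_t)\le\frac{\log(4/\omega)}\eta+(1+2\omega)\sum_{t\in\mathcal I}b_t .$$

### 2.4 Meta-algorithm

We chain the combiners along a fine geometric grid of time scales.

> **Algorithm 3** (Meta-algorithm with horizon $T$ and $\delta\in(0,1/4]$).
> Let $n_k=T(1+\delta)^{-k}$ and $\ell_k=\log(eT/n_k)$. Let $\mathcal L_{-1}$ always play $\theta=0$ and $P=Q=0$. For each $k\ge0$ with $n_k\ge C_0^3\ell_k$:
> 1. Let $\mathcal E_k$ be Algorithm 1 with window $W_k$, the largest power of two not exceeding $\max\{1,\delta n_k\}$.
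> 2. Let $\mathcal L_k$ be Algorithm 2 with slow learner $\mathcal L_{k-1}$, fast learner $\mathcal E_k$, and
> $$\frac1{\eta_k}=2\alpha\sqrt{\frac{n_k}{\ell_k}}+\Big(\frac{n_k}{\ell_k}\Big)^{1/3},\qquad \omega_k=\frac{n_k\eta_k}{T\eta_0\ell_k^3}.$$
>
> Follow the last learner $\mathcal L_k$ so defined.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon)$ such that Algorithm 3 is feasible and, on every interval in $[1:T]$ of length $n$, has regret at most*
$$(2+\varepsilon)\alpha\sqrt{n\ell}+C_\varepsilon\big(\beta\sqrt n+\ell/\alpha^2\big).$$

The square-root terms involve only the swap prices. The gradient bound and the movement weight both equal $1$ and may be far larger than these prices, yet they affect only the logarithmic term. The bound does not depend on the dimension.

## 3 Adversarial tracking control

### 3.1 Problem setting

We use an input-output description that contains the model of [ZCP22a]. The output is
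$$y_t=y_t^0+(Mu)_t,\qquad (Mu)_t=\sum_{s\le t}M_{t,s}u_s .$$
The matrices $M_{t,s}$ are known for all integers $s\le t$, and $u_s=0$ for $s\le0$. The term $y_t^0$ is the response to the disturbances. We write $\bar M_t=\sum_{s\le t}M_{t,s}$ for the response to a constant input.

In round $t$ the controller picks $u_t$ with $\|u_t\|\le U$. It then suffers $l_t(y_t)$ and observes $g_t\in\partial l_t(y_t)$. Let $\mathcal G$ be a symmetric convex body and put $\|y\|_{\mathcal G}=\max_{g\in\mathcal G}\langle g,y\rangle$.

**Assumption 1** (On the losses). Each $l_t$ is convex and $1$-Lipschitz for $\|\cdot\|_{\mathcal G}$. In particular, $g_t\in\mathcal G$.

It suffices that this hold on a convex set containing all reachable outputs, since infimal convolution with the norm extends the loss.

**Assumption 2** (On the system). There are known $m_j\ge0$ with $\|M_{t,s}v\|_{\mathcal G}\le m_{t-s}\|v\|$ and $\lambda:=\sum_j jm_j<\infty$.

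Let $\bar m=\sum_jm_j$, and let $G\le\bar m$ satisfy $\|\bar M_tv\|_{\mathcal G}\le G\|v\|$ for all $t$ and $v$.

The *state-space model* of [ZCP22a] has $y_t=(x_t,u_t)$, $\|(x,u)\|_{\mathcal G}=L\|x\|+L\|u\|$ and $\kappa\ge1$. There we may take $m_0=L$ and $m_j=\kappa L(1-\gamma)^{j-1}$ for $j\ge1$. Hence
$$G\le\bar m\le2\kappa L/\gamma,\qquad \lambda=\kappa L/\gamma^2. \tag{4}$$

The regret on $\mathcal I\subset[1:T]$ is
$$\mathrm{Reg}_{\mathcal I}=\sum_{t\in\mathcal I}l_t(y_t)-\inf_{u^C}\sum_{t\in\mathcal I}l_t\big(y_t^0+(Mu^C)_t\big).$$
The infimum is over all input sequences bounded by $U$ that are constant on $\mathcal I$. This class contains that of [ZCP22a], whose members must also be constant during a warm-up period.

### 3.2 The price of variance

We now explain how a plant can deliver a variance swap. Fix a block $J$ of $N$ consecutive rounds and a matrix $\Sigma\succeq0$. Put
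$$a_t=\bar M_t^\top g_t,\qquad S=\sum_{t\in J}a_t .$$

A *hedge* is an input sequence $\xi$ that equals $0$ before $J$ and $-\Sigma S$ after $J$. For $t\in J$, the value $\xi_t$ is any bounded function of the earlier gradients in $J$. The *cost* of the hedge is
$$\sum_{t\in J}\langle g_t,(M\xi)_t\rangle+\tfrac12S^\top\Sigma S+\sum_{t>\max J}\big\|(M\xi)_t+\bar M_t\Sigma S\big\|_{\mathcal G}. \tag{5}$$
Its *price* is the supremum of (5) over all gradient sequences in $\mathcal G^N$.

Adding a hedge of price $p$ to the input shifts the operating point by $-\Sigma S$. Apart from that shift, it changes the linearized loss by at most $p-\frac12S^\top\Sigma S$, including all later transients. This is the contract in (2).

**Definition 1** (Certificate). A tuple $(N,\Lambda,\sigma_1,\sigma_2)$ is a *certificate* if $0<\sigma_1\le\sigma_2$, $\Lambda\ge\max\{\lambda,N\bar m,\sqrt N\sigma_2\}$, and the following holds. For every block $J\subset[1:T]$ of length $N$ and every $0\preceq\Sigma\preceq I$, there is a hedge $\xi[\Sigma]$ such that:

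1. its values on $J$ have norm at most $\Lambda$;
2. its price is at most $N\sigma_2^2/2$;
3. its price is at most $N\sigma_1^2/2$ if $\Sigma=vv^\top$ for a unit vector $v$.

The zero hedge on a block of length one has price at most $G(G+2\lambda)/2$. This is the quantity that a reduction to movement cost sees. Other hedges can be much cheaper.

### 3.3 Reduction to OLO with variance swaps

> **Algorithm 4** (Tracking controller, given a certificate).
> Run Algorithm 3 with horizon $\lfloor T/N\rfloor$, $\alpha=\sqrt N\sigma_1/\Lambda$ and $\beta=\sqrt N\sigma_2/\Lambda$. On the $i$-th block of $N$ rounds:
> 1. Obtain $(\theta_i,P_i,Q_i)$ and an eigendecomposition $P_i=\sum_jp_jv_jv_j^\top$.
> 2. Form $\xi=\sum_jp_j\,\xi[v_jv_j^\top]+\|Q_i\|\,\xi[Q_i/\|Q_i\|]$, omitting the last term if $Q_i=0$.
> 3. Apply $u_t=U(\theta_i+\xi_t/\Lambda)$ during the block. Then return $S/\Lambda$ to Algorithm 3.
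>
> Apply $u_t=0$ in a final incomplete block.

**Theorem 2** (Main theorem). *Under Assumptions 1 and 2, for every certificate and every $\varepsilon>0$, Algorithm 4 with $\delta=\delta(\varepsilon)$ keeps $\|u_t\|\le U$. On every interval $\mathcal I\subset[1:T]$ of length $n$, it guarantees*
$$\mathrm{Reg}_{\mathcal I}\le(2+\varepsilon)\,U\sigma_1\sqrt{n\ell}+C_\varepsilon U\Big(\sigma_2\sqrt n+\frac{\Lambda^3}{N\sigma_1^2}\,\ell\Big).$$

Explicit hedges already improve the known rates. Call a state-space plant *$(h,\kappa')$-controllable* if, from any starting time, any state $x$ of the undisturbed system can be driven to $0$ in $h$ steps by inputs of norm at most $\kappa'\|x\|$. For example, $h=1$ works when each $B_t$ has a right inverse of norm at most $\kappa'$.

**Corollary 1.** *In the state-space model, the following bounds are achievable on all intervals simultaneously, with $\|u_t\|\le U$.*

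1. *For every plant, $\mathrm{Reg}_{\mathcal I}=O(\kappa LU\gamma^{-3/2}\sqrt{n\ell})$, with an absolute constant.*
2. *For every $(h,\kappa')$-controllable plant, $\mathrm{Reg}_{\mathcal I}=O\big(LU(\gamma^{-1}\sqrt{n\ell}+\gamma^{-3}\ell)\big)$, with a constant depending only on $h,\kappa,\kappa'$.*

Part 1 has no additive term, and on $[1:T]$ it has no logarithm. Part 2 improves the leading term by the factor $\gamma^{-1/2}$. Its hedges use the system matrices up to $h$ rounds ahead.

## 4 Optimality for every time-invariant plant

In this section $M_{t,s}=M_{t-s}$, so $\bar M_t=\bar M$ is constant. We also assume that $u_t$ is a component of $y_t$. Both conditions hold in the state-space model with fixed $(A,B)$.

Let $V_N(\Sigma)$ be the infimum of the price over all hedges on a block of length $N$. The *weak* and *strong tracking indices* are defined by
$$\sigma_{\rm w}^2=\inf_N\frac2N\sup_{\|v\|=1}V_N(vv^\top),\qquad 
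\sigma_{\rm s}^2=\inf_N\frac2N\sup_{0\preceq\Sigma\preceq I}V_N(\Sigma).$$
They satisfy $\sigma_{\rm w}^2\le\sigma_{\rm s}^2\le G(G+2\lambda)$, and they coincide for single-input plants.

**Theorem 3.** *For every such plant, the following hold.*

1. *For each $\varepsilon>0$ there is a constant $\Gamma$, independent of $T$, and a controller that on all intervals satisfies*
$$\mathrm{Reg}_{\mathcal I}\le(2+\varepsilon)U\sigma_{\rm w}\sqrt{n\ell}+C_\varepsilon U\sigma_{\rm s}\sqrt n+\Gamma\ell .$$
2. *Let $n=n(T)$ satisfy $n/\log T\to\infty$ and $T/n\to\infty$. Suppose a controller has worst-case regret at most $\sqrt T\,(T/n)^{o(1)}$ on $[1:T]$. Then, for some losses and some interval of length $n$,*
$$\mathrm{Reg}_{\mathcal I}\ge(2-o(1))\,U\sigma_{\rm w}\sqrt{n\ell}.$$
3. *Even if an interval of length $n\to\infty$ is announced in advance, every controller has worst-case regret at least $(\sqrt{2/\pi}-o(1))U\sigma_{\rm s}\sqrt n$ on it.*

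The lower bounds use fixed sequences of linear losses, no disturbances, and comparators that are constant from round 1. They therefore apply to the benchmark of [ZCP22a]. They also hold for the expected regret of randomized controllers.

The hypothesis of Part 2 covers every controller with $O(\sqrt T)$ regret on $[1:T]$, including that of Part 1. If $n\le T^{1-c}$ for some fixed $c>0$, it covers every controller with $\tilde O(\sqrt T)$ regret.

The proof rests on a dual description of the price. Let $g_1,g_2,\ldots$ be random elements of $\mathcal G$, each taking finitely many values. We call the sequence *unexploitable* if
$$\mathbb E\Big[\sum_{j\ge0}M_j^\top g_{t+j}\,\Big|\,g_1,\dots,g_{t-1}\Big]=0\quad\text{for all }t\ge1. \tag{6}$$
Such a sequence may be highly predictable, but no causal input profits from the prediction. Its *long-run variance* in a unit direction $v$ is
$$\lim_{N\to\infty}\frac1N\,\mathbb E\Big\langle v,\sum_{t\le N}a_t\Big\rangle^2,$$
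when the limit exists.

**Proposition 1.** *$\sigma_{\rm w}^2$ is the supremum of the long-run variances of unexploitable sequences, over all unit directions. In particular, $\sigma_{\rm w}\ge\max_{g\in\mathcal G}\|\bar M^\top g\|>0$.*

The following examples are verified in Appendix C.4.

**Example 1.** Let $A=\operatorname{diag}(1-\gamma,1-2\gamma)$ and $B=\kappa(1,1)^\top/\sqrt2$, with $\gamma\le1/2$. Then $\sigma_{\rm w}\ge\kappa L\gamma^{-3/2}/10$. Thus Part 1 of Corollary 1 is optimal under the assumptions of [ZCP22a].

**Example 2.** Let $A=(1-\gamma)I$ and $B=I$. Both indices are $\Theta(L/\gamma)$, so the leading term in Part 2 of Corollary 1 is optimal. This plant has the same constants (4) as Example 1 with $\kappa=1$. Its optimal regret is nevertheless smaller by a factor of order $\gamma^{-1/2}$.

**Example 3.** Let $y_t=(u_t,u_t-u_{t-1})$ and $\|(u,u')\|_{\mathcal G}=G\|u\|+\lambda\|u'\|$. This models online convex optimization with movement weight $\lambda>0$. Then $\sigma_{\rm w}^2=\sigma_{\rm s}^2=G(G+2\lambda)$. On a ball of diameter $D$, the sharp form of the interval bound in [ZJYY22] is therefore $(1+o(1))D\sqrt{G(G+2\lambda)n\ell}$, in the regime of Theorem 3.

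## 5 Conclusion

The strongly adaptive tracking regret of a time-invariant plant is governed by the price at which the plant can hedge variance. We identified this price, attained it under input saturation, and showed that no controller does better.

Several questions remain. Our plant-by-plant lower bounds are asymptotic and do not cover time-varying dynamics. The hedges behind Corollary 1 are explicit, but near-optimal hedges for a general plant may be expensive to compute, although they do not depend on $T$. Finally, our bounds are worst-case over the losses and do not adapt to small gradients as those of [ZCP22a, JEQZ26] do.

# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively.

## A Details on OLO with variance swaps

### A.1 Analysis of Algorithm 1

*Proof of Lemma 1.* We have $\theta=Z/\Phi$ and $\nabla^2\Phi=(I-\theta\theta^\top)/\Phi$. Thus $\|\nabla^2\Phi\|\le1/\Phi\le1/r$, which gives the activity bound. Differentiating once more shows that $\nabla^2\Phi$ is $3/r^2$-Lipschitz.

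Since $1-\|\theta\|^2=r^2/\Phi^2$, the test $2\Phi\le r^2$ ensures (1). When the test fails, $1/\Phi<2/r^2$. In both cases,
$$\|Q_t-\nabla^2\Phi(Z_t)\|\le2/r^2.$$

Expand $\Phi(Z_t-g_t)$ to second order and $\nabla\Phi(Z_t-g_t)$ to first order. The remainders are at most $1/(2r^2)$ and $3/(2r^2)$. Replacing the Hessian by $Q_t$ adds at most $1/r^2$ and $2/r^2$, respectively. Hence
$$c_t\le\Phi(Z_t)-\Phi(Z_t-g_t)+\frac{\beta^2}{2r}+\frac5{r^2}+\mathbf 1\{W\text{ divides }t\},$$
where the last term pays for the restart.

Sum over a prefix of a window, and use $\Phi(0)=r$ and $\Phi(Z)\ge\|Z\|$. The regret is at most
$$r+\frac{\beta^2W}{2r}+\frac{5W}{r^2}+1\le r+\frac{\beta\sqrt W}2+5W^{1/3}+1\le7r.\qquad\blacksquare$$

### A.2 Analysis of Algorithm 2

*Proof of Lemma 2.* All $O(\cdot)$ constants in this proof are absolute and independent of $C_0$.

**Step 1. The link function.** On $[0,\bar s]$,
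$$(\psi')^2=\psi(\psi+2\omega),\qquad\psi''=\psi+\omega,\qquad\psi\le f,\qquad1-f=(1-\psi)^2.$$
The derivative $f'=2(1-\psi)\psi'$ vanishes at both endpoints, so $f'$ is Lipschitz on $\mathbb R$. Using $\psi'\le\psi+\omega$ and $2(1-\psi)(\psi+\omega)\le f+2\omega$, we get
$$0\le f'\le f+2\omega,\qquad|f''|\le2(f+2\omega)\ \text{a.e.},\qquad(f')^2\le4f(1-f)(f+2\omega). \tag{7}$$
In particular, $\log(f+2\omega)$ is $1$-Lipschitz.

Let $F(s)=\int_0^sf$. Then
$$F(\bar s)\le2\omega\sinh\bar s=2\sqrt{1+2\omega}\le4,\qquad\bar s\le\log(2+2/\omega)\le\log(4/\omega). \tag{8}$$

**Step 2. Feasibility.** Drop the time index and mark next-round quantities by $+$. We have
$$\|\theta\|^2=(1-z)\|\theta^0\|^2+z\|\theta^1\|^2-z(1-z)\|d\|^2$$
and $\rho\le(1-z)\rho^0+z\rho^1+\phi\|d\|^2$. Since $2\phi\le z(1-z)$, condition (1) follows.

**Step 3. One round.** Put
$$\bar z=z+2\omega,\qquad\nu=\eta+\mu^0+\mu^1\in[\eta,6],\qquad q=\langle g,d\rangle,\qquad\Delta=\eta(c^0-c^1-b).$$
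Since $C_0\eta\le1$, we have $b\le3\nu$. By (3),
$$\Delta=-\eta q+O(\eta\nu)=O(\eta).$$

The last inequality in (7) and AM-GM give $\eta f'(s)\le z(1-z)/2+2\eta^2\bar z$. Therefore
$$\phi\le\eta\bar z,\qquad 0\le\eta f'(s)-\phi\le2\eta^2\bar z.$$

Projection onto $[0,\bar s]$ does not change $f$, so $z^+=f(s+\Delta)$. Between $s$ and $s+\Delta$, (7) gives $|f''|=O(\bar z)$. Taylor's theorem yields
$$z^+-z=-\phi q+O(\bar z\eta\nu)=O(\bar z\eta), \tag{9}$$
$$\frac{F(s+\Delta)-F(s)}\eta=z(c^0-c^1-b)+\tfrac12\phi q^2+O(\bar z\eta\nu). \tag{10}$$

The displacement of the mixture is
$$\theta^+-\theta=(1-z)(\theta^{0+}-\theta^0)+z(\theta^{1+}-\theta^1)+(z^+-z)d^+.$$
With (9) and the bound on $\rho$, this proves the activity claim. Moreover $\|d^+-d\|\le\nu$, so (9) gives
$$\|(z^+-z)d^++\phi qd\|=O(\bar z\eta\nu).$$
Substitute in (2), and use the triangle inequality and $\|d\|\le2$:
$$c\le(1-z)c^0+zc^1-\tfrac12\phi q^2+2\alpha^2\eta\bar z+O(\bar z\eta\nu).$$
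Add (10), and choose $C_0$ to exceed the resulting absolute constant. Then
$$c+\frac{F(s+\Delta)-F(s)}\eta\le c^0-zb+\bar zb=c^0+2\omega b. \tag{11}$$

**Step 4. Telescoping.** Projection onto $[0,\bar s]$ increases neither $F(s)$ nor $F(s)-s$. Summing (11) and using (8) proves the first inequality of the lemma.

For the second, substitute $c^0=c^1+b+\Delta/\eta$ in (11) and telescope $F(s)-s$. On $[0,\bar s]$, this function has oscillation at most $\bar s$. $\blacksquare$

### A.3 Analysis of the meta-algorithm

*Proof of Theorem 1.*

**Step 1. Parameters.** Write $1/\eta_k=\pi_k+\pi_k'$, where
$$\pi_k=2\alpha\sqrt{n_k/\ell_k},\qquad\pi'_k=(n_k/\ell_k)^{1/3}.$$
On every level in use, $\eta_k\le1/C_0$. Also $\eta_k/\eta_0\le\sqrt{T\ell_k/n_k}$, so $\omega_k\le1$. Lemmas 1 and 2 therefore apply, and all learners are feasible.

Let $r_k$ be the parameter of $\mathcal E_k$. From $W_k\ge\delta n_k/2$, $\alpha\le\beta$ and $r_k\le2W_k$, we obtain
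$$\eta_{k+1}\ge(1+\delta)^{1/3}\eta_k,\qquad \frac1{r_k}+\frac1{W_k}\le C_\delta\eta_k. \tag{12}$$

**Step 2. Fees.** For $i\le j$, the window $W_j$ divides $W_i$. So in a round not divisible by $W_j$, none of $\mathcal E_0,\dots,\mathcal E_j$ restarts. In such a round, Lemmas 1 and 2 bound the activities of $\mathcal L_{j-1}$ and $\mathcal E_j$ by
$$C_\delta\sum_{i\le j}\eta_i\le C_\delta\eta_j.$$
An interval $\mathcal I$ of length $n\ge W_j$ contains at most $2n/W_j$ other rounds. By (3) and (12), the fees at level $j$ satisfy
$$\sum_{t\in\mathcal I}b_{j,t}\le n\big(2\alpha^2\eta_j+C_\delta\eta_j^2\big). \tag{13}$$

Both $\alpha^2\eta_j^2$ and $\eta_j^3$ are at most $\ell_j/n_j$. Thus
$$\omega_j\sum_{t\in\mathcal I}b_{j,t}\le\frac{C_\delta n}{T\eta_0\ell_j^2}\le\frac{C_\delta(\alpha\sqrt n+n^{1/3})}{\ell_j^2}. \tag{14}$$
Since $\ell_j=1+j\log(1+\delta)$, we have $\sum_j\ell_j^{-2}\le C_\delta$.

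**Step 3. The aligned part of an interval.** Fix $\mathcal I$ of length $n\ge C_0^3\ell$. Take the largest $k$ with $n_k\ge n$. Then $n_k<(1+\delta)n$ and $\ell_k\le\ell$, so level $k$ is in use. Also $W_j\le n$ for all $j\ge k$.

Remove a prefix of length at most $W_k-1\le2\delta n$, so that the remainder $\mathcal I'$ starts at the beginning of a window of $\mathcal E_k$. On $\mathcal I'$, compare each $\mathcal L_j$ with $\mathcal L_{j-1}$ for $j>k$, and compare $\mathcal L_k$ with $\mathcal E_k$. The regret on $\mathcal I'$ is at most
$$7r_k\Big(\frac n{W_k}+1\Big)+\sum_{j>k}\frac4{\eta_j}+2\sum_{j\ge k}\omega_j\sum_{t\in\mathcal I}b_{j,t}+\sum_{t\in\mathcal I}b_{k,t}+\frac{\log(4/\omega_k)}{\eta_k}.$$

By (12) and (14), the first three terms total at most $C_\delta(\beta\sqrt n+n^{1/3})$. By (13), the fourth is at most $\alpha\sqrt{n\ell}+C_\delta n^{1/3}\ell^{2/3}$.

For the fifth, note that $\eta_k\pi_k+\eta_k\pi_k'=1$. Concavity of the logarithm gives
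$$\log\frac{\eta_k}{\eta_0}\ge\log\Big(\eta_k\pi_k\sqrt{T/n_k}+\eta_k\pi_k'\Big)\ge\frac{\eta_k\pi_k}2\log\frac T{n_k}.$$
Consequently,
$$\frac{\log(4/\omega_k)}{\eta_k}\le\Big(\frac{\pi_k}2+\pi_k'\Big)\ell_k+(\pi_k+\pi_k')\log(4\ell_k^3)\le(1+\delta)\alpha\sqrt{n\ell}+O\big(\alpha\sqrt n+n^{1/3}\ell^{2/3}\big).$$
The regret on $\mathcal I'$ is therefore at most
$$\mathcal B(n):=(2+\delta)\alpha\sqrt{n\ell}+C_\delta\big(\beta\sqrt n+n^{1/3}\ell^{2/3}\big).$$

If instead $n<C_0^3\ell$, then (3) bounds the regret on all of $\mathcal I$ by $6n\le6C_0^2n^{1/3}\ell^{2/3}$. This is at most $\mathcal B(n)$ after enlarging $C_\delta$.

**Step 4. General intervals.** Replacing $n$ by $xn$, with $0<x\le1$, multiplies each term of $\mathcal B$ by at most $x^{1/3}\log(e/x)$. Let
$$\vartheta=\sup_{0<x\le2\delta}x^{1/3}\log(e/x),$$
which tends to $0$ with $\delta$. Take $\delta$ small enough that $\vartheta<1$. Induction on $n$, applied to the removed prefix, bounds the regret on $\mathcal I$ by $\mathcal B(n)/(1-\vartheta)$.

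Choose $\delta$ so that also $(2+\delta)/(1-\vartheta)\le2+\varepsilon/2$. Finally, apply Young's inequality to
$$n^{1/3}\ell^{2/3}=(\alpha\sqrt{n\ell})^{2/3}(\ell/\alpha^2)^{1/3}.\qquad\blacksquare$$

## B Details on adversarial tracking control

In Appendices B and C we rescale so that $U=1$. Define
$$X_{\mathcal I}(v)=\sum_{t\in\mathcal I}\langle g_t,(Mu)_t-\bar M_tv\rangle .$$
We repeatedly use the identity $\sum_{t\ge a}\sum_{s<a}m_{t-s}=\lambda$.

If $u^C$ equals $v$ on $\mathcal I$, this identity gives $\sum_{t\in\mathcal I}\|(Mu^C)_t-\bar M_tv\|_{\mathcal G}\le2\lambda$. By convexity,
$$\mathrm{Reg}_{\mathcal I}\le\max_{\|v\|\le1}X_{\mathcal I}(v)+2\lambda. \tag{15}$$
For linear losses we likewise have
$$\mathrm{Reg}_{\mathcal I}\ge\max_{\|v\|\le1}X_{\mathcal I}(v)-2\lambda, \tag{16}$$
even if comparators must be constant from round 1.

### B.1 Details on the reduction

*Proof of Theorem 2.*

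**Step 1. The input constraint.** On block $i$, the hedge has norm at most $\Lambda\rho_i$. By (1),
$$\|u_t\|\le\sqrt{1-2\rho_i}+\rho_i\le1.$$
Also $\|S\|\le NG\le\Lambda$ and $\beta\le1$, so Algorithm 3 receives valid data.

The cost (5) is positively homogeneous and subadditive in the pair $(\xi,\Sigma)$. Hence $\xi$ is a hedge for $\Sigma_i$ with price at most $\frac N2(\sigma_1^2\operatorname{tr}P_i+\sigma_2^2\|Q_i\|)$.

**Step 2. One block.** Let $t_i$ be the first round of block $J_i$. For $t\ge t_i$, define the pending transient and its total size by
$$D_{i,t}=\sum_{s<t_i}M_{t,s}(u_s-\theta_i),\qquad\Psi_i=\sum_{t\ge t_i}\|D_{i,t}\|_{\mathcal G}\in[0,2\lambda].$$
For $t\in J_i$,
$$(Mu)_t=\bar M_t\theta_i+D_{i,t}+(M\xi)_t/\Lambda.$$
For $t\ge t_{i+1}$,
$$D_{i+1,t}=D_{i,t}+\frac{(M\xi)_t+\bar M_t\Sigma_iS}\Lambda-\sum_{s<t_{i+1}}M_{t,s}\Big(\theta_{i+1}-\theta_i+\frac{\Sigma_iS}\Lambda\Big).$$

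Pair the first identity with $g_t$, take norms in the second, and add. Using the price bound from Step 1,
$$\begin{aligned}
\sum_{t\in J_i}\langle g_t,(Mu)_t\rangle+\Psi_{i+1}-\Psi_i
\le{}&\langle S,\theta_i\rangle+\frac{N\sigma_1^2\operatorname{tr}P_i+N\sigma_2^2\|Q_i\|-S^\top\Sigma_iS}{2\Lambda}\\
&+\lambda\Big\|\theta_{i+1}-\theta_i+\frac{\Sigma_iS}\Lambda\Big\|.
\end{aligned}$$
Since $\lambda\le\Lambda$, the right side is at most $\Lambda c_i$, where $c_i$ is the cost (2) for the gradient $S/\Lambda$.

**Step 3. Summation.** Suppose $\mathcal I$ contains $n'$ complete blocks. At most $2N$ of its rounds lie outside them, and each contributes at most $2\bar m$ to $X_{\mathcal I}(v)$. By (15) and Step 2, $\mathrm{Reg}_{\mathcal I}$ is at most $8\Lambda$ plus $\Lambda$ times the regret of Algorithm 3 on those blocks.

If $n'\ge1$, let $\ell'=\log(e\lfloor T/N\rfloor/n')$. We have $n/(3N)\le n'\le n/N$, and $x\log(eT/(Nx))$ is increasing for $x\le T/N$. Hence
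$$n'\ell'\le n\ell/N,\qquad\ell'\le3\ell.$$
Apply Theorem 1, and note that $\Lambda\le\Lambda/\alpha^2=\Lambda^3/(N\sigma_1^2)$. $\blacksquare$

### B.2 Explicit certificates

*Proof of Corollary 1.* Let $N=\lceil1/\gamma\rceil$ and $0\preceq\Sigma\preceq I$. We use hedges of the form $\xi=\sum_{r\in J}\xi^r$. Each $\xi^r$ depends only on $g_r$, vanishes through round $r$, and equals $v_r=-\Sigma a_r$ after $J$. Note that $\|v_r\|\le G$.

Suppose that
$$\sum_{t>r}\|(M\xi^r)_t-\bar M_tv_r\|_{\mathcal G}\le G\lambda_r .$$
The identity $\frac12S^\top\Sigma S-\sum_{r<t}a_t^\top\Sigma a_r=\frac12\sum_ra_r^\top\Sigma a_r$ then bounds the price by
$$\sum_{r\in J}\big(G^2/2+G\lambda_r\big). \tag{17}$$

**Part 1.** Take the plain step $\xi^r_t=v_r$ for $t>r$, for which $\lambda_r=\lambda$. By (4) and (17), we obtain a certificate with
$$\sigma_1=\sigma_2=3\kappa L\gamma^{-3/2},\qquad\Lambda=5\kappa L\gamma^{-2}.$$
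The last term in Theorem 2 is $O(\kappa L\gamma^{-2}\ell)$. For $n\ge\ell/\gamma$ this is $O(\kappa L\gamma^{-3/2}\sqrt{n\ell})$. For smaller $n$, the trivial bound $\mathrm{Reg}_{\mathcal I}\le2\bar mn$ gives the claim.

**Part 2.** Let $\bar M^x_t$ be the state component of $\bar M_t$. It satisfies
$$\bar M^x_{t+1}=A_t\bar M^x_t+B_t,\qquad\|\bar M^x_t\|\le\kappa/\gamma.$$
Consider the state generated by $\xi^r$, minus $\bar M^x_tv_r$. This deviation equals $-\bar M^x_{r+1}v_r$ at time $r+1$. Afterwards it follows the undisturbed dynamics with input $\xi^r_t-v_r$.

If $r+h\le\max J$, add to the plain step the $h$ inputs that drive this deviation to zero. These inputs and the intermediate deviations have norm $O(G/\gamma)$, so $\lambda_r=O(L/\gamma)$. For the remaining at most $h$ values of $r$, keep the plain step.

By (17), the price is
$$O(NL^2\gamma^{-2}+hL^2\gamma^{-3})=O(NL^2\gamma^{-2}).$$
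The hedge has norm $O(L\gamma^{-2})$. We therefore have a certificate with $\sigma_1=\sigma_2=\Theta(L/\gamma)$ and $\Lambda=\Theta(L/\gamma^2)$. Theorem 2 gives the result. $\blacksquare$

## C Details on optimality

In this appendix, $O(\cdot)$ may depend on the plant and on $\mathcal G$, but not on $N$ or $\Sigma$. We always take $0\preceq\Sigma\preceq I$.

### C.1 From indices to certificates

**Lemma 3.** *We have $0\le V_N(\Sigma)\le NG(G+2\lambda)/2$, and the infima defining $\sigma_{\rm w}$ and $\sigma_{\rm s}$ are limits as $N\to\infty$. If $\sigma_1>\sigma_{\rm w}$, $\sigma_2>\sigma_{\rm s}$ and $\sigma_1\le\sigma_2$, then there is a certificate $(N,\Lambda,\sigma_1,\sigma_2)$ independent of $T$.*

*Proof.* Zero gradients show that $V_N\ge0$.

Take hedges $\xi^1,\xi^2$ on adjacent blocks $J_1,J_2$, with gradient sums $S_1,S_2$. Their sum is a hedge on $J_1\cup J_2$, and
$$\sum_{t\in J_2}\langle g_t,(M\xi^1)_t\rangle\le-S_2^\top\Sigma S_1+\sum_{t\in J_2}\|(M\xi^1)_t+\bar M\Sigma S_1\|_{\mathcal G}.$$
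The first term on the right cancels the cross term of $\frac12(S_1+S_2)^\top\Sigma(S_1+S_2)$. So the cost of the sum is at most the sum of the costs.

Thus $V_N$ is subadditive in $N$. This gives the upper bound on $V_N$, and Fekete's lemma gives the limits.

Now choose $N$ so large that the two suprema are strictly below $N\sigma_1^2/2$ and $N\sigma_2^2/2$. If the values of a hedge inside the block are held fixed, (5) is Lipschitz in $\Sigma$, uniformly in the gradients. By compactness, finitely many such strategies serve all rank-one projections, and finitely many serve all $0\preceq\Sigma\preceq I$. Take $\Lambda$ large enough to bound them all and to meet Definition 1. $\blacksquare$

### C.2 Constructing unexploitable noise

**Lemma 4.** *For every $N$ and $\Sigma$, there is an unexploitable sequence with mean zero and $g_t=0$ for $t>N$, such that $S=\sum_{t\le N}a_t$ satisfies*
$$\mathbb E\,S^\top\Sigma S\ge2V_N(\Sigma)-O(N^{3/4}).$$

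*Proof.*

**Step 1. A finite game.** Let $c=1+1/N$. Choose a finite set $\mathcal G_0\subset\mathcal G$ with $\mathcal G\subset c\operatorname{conv}\mathcal G_0$. Let $V'$ be the infimal price when gradients are restricted to $\mathcal G_0$.

Take a hedge $\hat\xi$ for the restricted game. Given gradients $g_t\in\mathcal G$, draw independent $\hat g_t\in\mathcal G_0$ with mean $g_t/c$, the law of $\hat g_t$ depending only on $g_t$. Put $\xi=c\,\mathbb E\hat\xi$. This is a hedge for the original game.

By independence, the first term of (5) for $\xi$ is $c^2$ times the expectation of the same term for $\hat\xi$. By Jensen's inequality, each of the other two terms is at most $c^2$ times the corresponding expectation. Thus $V_N(\Sigma)\le c^2V'$, and so $V'\ge V_N(\Sigma)-O(1)$.

The restricted hedges form a finite-dimensional affine space on which the cost is convex and continuous. The distributions on $\mathcal G_0^N$ form a compact simplex. By the minimax theorem, there is a distribution under which every hedge has expected cost at least $V'$. Fix it, and write $\mathbb E_s$ for conditioning on $g_1,\dots,g_s$.

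**Step 2. Approximate unexploitability.** Put
$$h_s=\sum_{t=s}^NM_{t-s}^\top g_t,\qquad\tau_j=\sum_{i>j}m_i.$$
Then $\sum_{j\ge0}\tau_j=\lambda$ and $j\tau_j\le\lambda$.

Let $v$ be any function of $g_1,\dots,g_{s-1}$. Consider the hedge that equals $-Kv$ in round $s$ and $0$ elsewhere in the block. Divide its expected cost by $K$ and let $K\to\infty$. This gives $\mathbb E\langle h_s,v\rangle\le\tau_{N-s}\mathbb E\|v\|$. Since $v$ is arbitrary,
$$\|\mathbb E_{s-1}h_s\|\le\tau_{N-s}\quad\text{almost surely}. \tag{18}$$

**Step 3. Variance.** Let $S_{>r}=\sum_{t=r+1}^Na_t$. Exchanging sums gives $\|S_{>r}-\sum_{s>r}h_s\|\le\lambda$. With (18), this yields $\|\mathbb E_rS_{>r}\|\le2\lambda$ for all $r$.

The martingale $(\mathbb E_tS_{>r})_{t\ge r}$ therefore starts with norm at most $2\lambda$ and has increments of norm at most $G+4\lambda$. Hence
$$\mathbb E\|S_{>r}\|^2\le4\lambda^2+(N-r)(G+4\lambda)^2. \tag{19}$$

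The hedge that vanishes on the block costs at most $\frac12S^\top\Sigma S+\lambda\|S\|$. By Step 1 and (19),
$$\mathbb E\,S^\top\Sigma S\ge2V_N(\Sigma)-O(\sqrt N). \tag{20}$$

**Step 4. Exact unexploitability.** We taper the end of the block and cancel the remaining bias. Let $N'=\lceil\sqrt N\rceil$ and $\varphi_t=\min\{1,(N-t)/N'\}$ for $t\le N$. Define
$$k_s=\mathbb E_{s-1}\sum_{t=s}^N\varphi_tM_{t-s}^\top g_t .$$
By (18),
$$\|k_s\|\le\varphi_s\tau_{N-s}+\sum_{t=s}^Nm_{t-s}(\varphi_s-\varphi_t).$$
Since $\varphi$ is $1/N'$-Lipschitz and $j\tau_j\le\lambda$, we get $\|k_s\|\le2\lambda/N'$. Since $\sum_s(\varphi_s-\varphi_{s+j})\le j$, we also get $\sum_s\|k_s\|\le2\lambda$.

The input is a component of the output. So there is a matrix $E$ with $M_0^\top E=I$ and $M_j^\top E=0$ for $j\ge1$. As $\mathcal G$ is convex and contains a neighborhood of $0$, there is $c'=1+O(1/N')$ such that
$$g'_t=(\varphi_tg_t-Ek_t)/c'\in\mathcal G\qquad(t\le N).$$
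Put $g'_t=0$ for $t>N$. Then, for $s\le N$,
$$\mathbb E_{s-1}\sum_jM_j^\top g'_{s+j}=(k_s-k_s)/c'=0.$$
The earlier values of $g'$ are functions of $g_1,\dots,g_{s-1}$. By the tower rule, $g'$ satisfies (6).

The new gradient sum $S'$ satisfies
$$c'S'=S-\frac1{N'}\sum_{r=N-N'}^{N-1}S_{>r}-\sum_sk_s .$$
By (19), $\|S'-S\|_{L^2}=O(N^{1/4})$ and $\|S\|_{L^2}=O(\sqrt N)$. So (20) holds for $S'$ with error $O(N^{3/4})$.

Finally, multiply the whole sequence by an independent uniform sign. This makes its mean zero and preserves the other properties. $\blacksquare$

A concatenation of independent copies of this length-$N$ block is again unexploitable, because later blocks have conditional mean zero.

*Proof of Proposition 1.* Use Lemma 4 with a nearly maximizing $\Sigma=vv^\top$, concatenate, and let $N\to\infty$. This shows that the supremum of the long-run variances is at least $\sigma_{\rm w}^2$.

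Conversely, take an unexploitable sequence and any hedge $\xi$ on $[1:N]$. Let $\xi^\circ$ agree with $\xi$ on the block and vanish elsewhere. The last term of (5) is at least
$$\sum_{t>N}\langle g_t,(M\xi^\circ)_t\rangle-\lambda\|\Sigma S\|.$$
By (6), $\mathbb E\sum_{t\ge1}\langle g_t,(M\xi^\circ)_t\rangle=0$. Hence
$$2V_N(vv^\top)\ge\mathbb E\langle v,S\rangle^2-2\lambda\,\mathbb E|\langle v,S\rangle|.$$
Divide by $N$, let $N\to\infty$, and use Cauchy-Schwarz and Lemma 3. This proves the reverse inequality.

For the last claim, multiply a fixed $g\in\mathcal G$ by independent uniform signs. Positivity follows from $\bar M^\top E=I$. $\blacksquare$

### C.3 Proof of Theorem 3

**Step 1. The upper bound.** Since $\sigma_{\rm w}>0$, Lemma 3 applies with $(\sigma_1,\sigma_2)=(1+\varepsilon')(\sigma_{\rm w},\sigma_{\rm s})$. Theorem 2 with accuracy $\varepsilon'$ then gives Part 1, once $\varepsilon'$ is small enough in terms of $\varepsilon$.

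**Step 2. Setup for the lower bounds.** Take $y_t^0=0$ and $l_t(y)=\langle g_t,y\rangle$. On a fixed loss sequence, the expected regret of a randomized controller equals the regret of its mean input. We may therefore assume the controller is deterministic.

Fix any history before an interval $\mathcal I$ of length $n$. Fill $\mathcal I$ with $\lfloor n/N\rfloor$ independent copies of a block from Lemma 4, followed by zeros. Let $Y=\sum_{t\in\mathcal I}a_t$.

Inputs before $\mathcal I$ are deterministic, and the gradients have mean zero. Inputs inside $\mathcal I$ are covered by (6). Consequently,
$$\mathbb EX_{\mathcal I}(v)=0\quad\text{for every fixed }v. \tag{21}$$

Below we fix $\delta\in(0,1)$, and let $\delta\to0$ at the end.

**Step 3. Proof of Part 3.** By Lemmas 3 and 4, there is a fixed block with $\mathbb E\|S\|^2\ge(1-\delta)N\sigma_{\rm s}^2$. By (16) and (21), the expected regret is at least $\mathbb E\|Y\|-2\lambda$.

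The vector $Y/\sqrt n$ converges in law to a centered Gaussian $Z$ with $\mathbb E\|Z\|^2\ge(1-\delta)\sigma_{\rm s}^2$. Write $\|Z\|^2=\sum_ip_iZ_i^2$, with $p_i\ge0$ and standard normal $Z_i$. By concavity,
$$\|Z\|\ge\frac{\sum_ip_i|Z_i|}{\sqrt{\sum_ip_i}}.$$
Thus
$$\liminf_{n\to\infty}\frac{\mathbb E\|Y\|}{\sqrt n}\ge\mathbb E\|Z\|\ge\sqrt{2(1-\delta)/\pi}\;\sigma_{\rm s}.$$

**Step 4. Proof of Part 2.** Fix a block and a unit vector $v$ with $\mathbb E\langle v,S\rangle^2\ge(1-\delta)N\sigma_{\rm w}^2$. Let $R_T=\sqrt T(T/n)^{o(1)}$ be the assumed regret bound on $[1:T]$. Consider the first $K=\lfloor T/n\rfloor$ consecutive intervals of length $n$, and set
$$b=\frac{R_T+2\lambda}K=\sqrt n\,\exp\big(-(1-o(1))\ell/2\big).$$

We claim that for one of these intervals $\mathcal I$, and some history before it, every continuation satisfies $X_{\mathcal I}(v)\le b$. Otherwise we could pick violating continuations one after another and finish with zeros. This would give $X_{[1:T]}(v)>R_T+2\lambda$, contradicting (16).

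Fix that interval and history, and fill the interval as in Step 2. The variable $b-X_{\mathcal I}(v)$ is nonnegative, and by (21) its mean is $b$. Markov's inequality gives
$$\mathbb P\big(X_{\mathcal I}(v)\le-\sqrt n\big)\le b/\sqrt n=\exp\big(-(1-o(1))\ell/2\big). \tag{22}$$

We next use the moderate deviation theorem [DZ98, Theorem 3.7.1]. For a sum of $m$ independent copies of a fixed bounded, centered variable with variance $s^2>0$, it states that the probability of exceeding $xs\sqrt m$ is $\exp(-(1+o(1))x^2/2)$, provided $x\to\infty$ and $x=o(\sqrt m)$.

Take $m=\lfloor n/N\rfloor$ and $x=\sqrt{(1-\delta)\ell}$. The assumptions on $n$ ensure both conditions. Therefore the event
$$\langle v,Y\rangle\ge(1-\delta)\sigma_{\rm w}\sqrt{mN\ell}$$
has probability at least $\exp(-(1-\delta+o(1))\ell/2)$.

For large $T$, this exceeds (22). So some outcome in the event also has $X_{\mathcal I}(v)>-\sqrt n$. On that outcome,
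$$X_{\mathcal I}(-v)=X_{\mathcal I}(v)+2\langle v,Y\rangle\ge(2-2\delta-o(1))\,\sigma_{\rm w}\sqrt{n\ell}.$$
Equation (16) completes the proof. $\blacksquare$

### C.4 The examples

Let $(\chi_t)_{t\ge0}$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $\mathbb E[\chi_{t+1}\mid\chi_t]=\zeta\chi_t$, where $0\le\zeta<1$. Its long-run variance is $(1+\zeta)/(1-\zeta)$.

**Example 1.** Take $\zeta=1-\gamma$ and $g_t=\chi_t(\bar g,0)$, where $\bar g=\frac L4(2-\gamma,\,2\gamma-3)^\top$ has norm at most $L$. We have
$$I-\zeta A=\gamma\operatorname{diag}(2-\gamma,\,3-2\gamma).$$
Given $\chi_0,\dots,\chi_{t-1}$, the sum in (6) has mean $\zeta^2\chi_{t-1}B^\top(I-\zeta A)^{-1}\bar g=0$. So the sequence is unexploitable.

Also $B^\top(I-A)^{-1}\bar g=\kappa L/(8\sqrt2\,\gamma)$. Proposition 1 gives
$$\sigma_{\rm w}^2\ge\frac{\kappa^2L^2}{128\gamma^2}\cdot\frac{2-\gamma}\gamma\ge\frac{\kappa^2L^2}{100\gamma^3}.$$

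**Example 2.** Proposition 1 gives $\sigma_{\rm w}\ge L/\gamma$. The plant is $(1,1)$-controllable. The hedges of Appendix B.2 therefore bound $\sigma_{\rm s}$ by an absolute constant times $L/\gamma$.

**Example 3.** Here $m_0=G+\lambda$ and $m_1=\lambda$, so $\sigma_{\rm s}^2\le G(G+2\lambda)$.

For the converse, fix a unit vector $v$. Take $\zeta=\lambda/(G+\lambda)$ and $g_t=(G\chi_tv,\,-\lambda\chi_{t-1}v)$. The sum in (6) equals $((G+\lambda)\chi_t-\lambda\chi_{t-1})v$, which has conditional mean zero. The long-run variance is
$$G^2\,\frac{1+\zeta}{1-\zeta}=G(G+2\lambda).$$

A convex $G$-Lipschitz loss plus $\lambda\|u_t-u_{t-1}\|$ satisfies Assumption 1, so the upper bound applies to movement costs. The lower bound applies as well, because $\lambda\|u_t-u_{t-1}\|$ dominates every admissible linear function of $u_t-u_{t-1}$. $\blacksquare$
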